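# Forward-Backward Search in Hawkesian Graphical Event Models: A Sharp In-Degree Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The structure of a Hawkesian graphical event model (HGEM) is learned by a forward-backward search, scored by BIC under exponential kernels with a fitted decay rate on each edge. This score is consistent. We determine the in-degrees for which the search is also consistent. We consider stationary, correctly specified models on a compact parameter space, with all likelihoods maximized exactly. The search recovers every parent set of size at most two, and it can fail at size three. More generally, a search that may add $r$ labels at once is consistent up to in-degree $r+1$, and asymptotically it finds at least one member of any nonempty parent set. Neither guarantee can be improved. For each $d\ge3$ and every sufficiently wide range of decay rates, we construct a purely excitatory model with $2d$ labels on which every such search with $r\le d-2$ fails. With probability tending to one, it finds exactly one of the $d$ parents of a label and reports at least $d-1$ false ones. The failure holds on an open set of parameters. It cannot occur when the decay rates are known.

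**Keywords:** Asymptotic consistency; BIC; Granger causality; Graphical event models; Greedy search; Hawkes processes

## 1. Introduction

Graphical event models describe which types of events influence which others in a stream of timestamped data (Didelez, 2008; Meek, 2014). Yu et al. (2020) introduced HGEMs, in which each parent adds one kernel to the intensity of its child. They score graphs by BIC under exponential kernels and prove that the true graph eventually outscores its subgraphs and supergraphs. To minimize the score, they run a forward-backward search (FBS), which adds parents one at a time and then deletes them one at a time. Their theorem concerns the score, and so it leaves a question about the algorithm: *Given unlimited data from the model it assumes, does FBS find the true parents?*

There are reasons to expect that it does. Greedy BIC search is consistent for faithful Bayesian networks (Chickering, 2002), and Gunawardana and Meek (2016) proved consistency results for a greedy search over piecewise constant event models. Greedy selection also has guarantees for objectives with restricted strong concavity (Zhang, 2011; Elenberg et al., 2018). The familiar obstructions are parity-like interactions and effects that cancel. They violate the composition property, which says that a jointly informative set contains an individually informative member (Chickering and Meek, 2002). An HGEM appears to have neither obstruction, since all its effects are additive and positive.

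In this work, we show that the answer depends on the in-degree. We assume a stationary, correctly specified model with a fixed number of labels, a compact parameter space and exact likelihood maximization. FBS is then consistent up to in-degree two, which covers the graphs in the synthetic experiments of Yu et al. (2020). If the range of admissible decay rates is wide enough, it is inconsistent on a model with six labels and in-degree three. Allowing $r$ additions per step moves the threshold to exactly $r+1$, again for wide enough ranges. In our example, $d-1$ true parents are invisible to the score until all are included together: the best set that omits one of them omits all of them.

The cause is the fitted decay rate on each edge. A true parent can spend its single exponential on imitating other parents, and may be released only when all of those are present. Related score-based methods take the decay rates as known (Jalaldoust et al., 2022; Hlaváčková-Schindler et al., 2024). We prove that FBS is then consistent at every in-degree. Other procedures have recovery guarantees for Hawkes networks (Goda, 2023; Linkerhägner et al., 2026; Mossel and Sridhar, 2026), but those results do not address greedy search. We know of no earlier consistency theorem or counterexample for FBS in this model.

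Section 2 fixes the model and the score. Section 3 states the results, Section 4 describes the construction, and Section 5 concludes. Proofs are in Appendix A.

## 2. HGEMs with Exponential Kernels

### 2.1 Model Description

Let $\mathcal E$ be a finite set of labels, and let $N_k$ count the events with label $k$. Put
$$\nu_\beta(t)=e^{-\beta t}\mathbf 1\{t>0\},\qquad X_k(t;\beta)=\int\nu_\beta(t-s)\,dN_k(s).$$
We usually omit $t$. The conditional intensities are
$$\lambda_e=\gamma_e+\sum_{k\in\mathcal E}\alpha_{ek}X_k(\beta_{ek}).$$
The parents of $e$ are the labels $k$ with $\alpha_{ek}>0$, possibly including $e$. These are exactly its Granger causes (Eichler et al., 2017).

**Assumption 1 (Parameter Space)** *True and fitted parameters lie in a box $\Theta$ given by $\gamma\in[\gamma_{\min},\gamma_{\max}]$, $\alpha\in[0,\alpha_{\max}]$ and $\beta\in[\beta_{\min},\beta_{\max}]$, where $\gamma_{\min},\beta_{\min}>0$.*

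**Assumption 2 (Stationarity)** *The true matrix $\Phi=(\alpha_{ek}/\beta_{ek})$ has spectral norm less than one. The data are the events of the stationary process in $[0,T]$.*

This is the setting of Yu et al. (2020), with absent edges encoded by $\alpha=0$. We use two standard facts. First, the process is ergodic, and its counts on bounded intervals have all moments, by the cluster representation of Hawkes and Oakes (1974). Second, its spectral density is
$$(I-H(\omega))^{-1}\operatorname{diag}(\Lambda)\,(I-H(\omega))^{-*},\qquad H_{ek}(\omega)=\frac{\alpha_{ek}}{\beta_{ek}+i\omega},\tag{1}$$
where $\Lambda$ is the vector of mean rates (Hawkes, 1971). This matrix is positive definite. Hence a sum $\sum_k\int g_k\,dN_k$ with $g_k\in L^1\cap L^2$ is almost surely constant only if every $g_k$ is zero.

### 2.2 The Score

Fix a target label $e$. Write $\theta=(\gamma,(\alpha_k,\beta_k)_k)$ for its parameters and $\lambda_\theta$ for the resulting intensity. Let $\theta^\star$, $\lambda^\star$ and $P$ be its true parameter, intensity and parent set. The log-likelihood is
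$$l_T(\theta)=\int_0^T\log\lambda_\theta\,dN_e-\int_0^T\lambda_\theta\,dt,$$
with $\lambda_\theta$ computed from the observed events. For $S\subseteq\mathcal E$, let $\Theta_S$ be the part of the box where $\alpha_k=0$ for $k\notin S$. Define
$$\hat l(S)=\max_{\Theta_S}l_T,\qquad \mathrm{BIC}(S)=-2\hat l(S)+(2|S|+1)\log T.$$
The population counterparts are
$$L(\theta)=\mathbb E[\lambda^\star\log\lambda_\theta-\lambda_\theta],\qquad L(S)=\max_{\Theta_S}L.$$

## 3. Learning HGEMs by Greedy Search

### 3.1 Overview

We give the search a lookahead $r\ge1$. The case $r=1$ is Algorithm 1 of Yu et al. (2020). Ties are broken arbitrarily.

> **Algorithm 1** $\mathrm{FBS}_r$
>
> **Step 1.** Set $S\leftarrow\varnothing$, with current score $\infty$.
>
> **Step 2 (forward).** Among $J\subseteq\mathcal E\setminus S$ with $1\le|J|\le r$, find one minimizing $\mathrm{BIC}(S\cup J)$. If this improves the current score, add $J$ to $S$ and repeat.
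>
> **Step 3 (backward).** Find $k\in S$ minimizing $\mathrm{BIC}(S\setminus\{k\})$. If this improves the current score, delete $k$ and repeat.
>
> **Return** $S$.

The following lemma reduces the behavior of the search to properties of $L$.

**Lemma 1** *Under Assumptions 1–2, $L(S)\le L(P)$, with equality if and only if $P\subseteq S$. With probability tending to one, the following hold for all $S,S'\subseteq\mathcal E$.*

*(a) If $L(S)>L(S')$, then $\mathrm{BIC}(S)<\mathrm{BIC}(S')$.*

*(b) If $P\subseteq S\subsetneq S'$, then $\mathrm{BIC}(S)<\mathrm{BIC}(S')$.*

*(c) Suppose $S\subsetneq S'$, and $\partial L/\partial\alpha_k<0$ for all $k\in S'\setminus S$ at every maximizer of $L$ over $\Theta_{S'}$. Then $\hat l(S)=\hat l(S')$, and so $\mathrm{BIC}(S)<\mathrm{BIC}(S')$.*

Parts (a) and (b) are essentially Theorem 4 of Yu et al. (2020). We include a proof because the decay rate of an absent edge is not identified, so regular likelihood theory does not apply directly (Davies, 1977).

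### 3.2 When the Search Succeeds

**Theorem 2** *Under Assumptions 1–2, the following hold with probability tending to one.*

*(i) If $|P|\le r+1$, then $\mathrm{FBS}_r$ returns $P$.*

*(ii) If the decay rates are fixed in advance, at their true values on $P$, then $\mathrm{FBS}_r$ returns $P$, whatever its size.*

*(iii) If $P\neq\varnothing$, the output of $\mathrm{FBS}_r$ contains at least one element of $P$.*

### 3.3 When the Search Fails

Our main result shows that parts (i) and (iii) are both best possible.

**Theorem 3** *For every $d\ge3$ there is $R_d<\infty$ with the following property. Whenever $\beta_{\max}/\beta_{\min}>R_d$, there are a box with this range of decay rates and an HGEM satisfying Assumptions 1–2, with maximum in-degree $d$ and $2d$ labels*
$$A,\quad B_1,\dots,B_{d-1},\quad D_1,\dots,D_{d-1},\quad Y.$$
*The parents of $Y$ are $A,B_1,\dots,B_{d-1}$. Put $S_0=\{A,D_1,\dots,D_{d-1}\}$. For the target $Y$, with probability tending to one:*

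*(i) for every $r\le d-2$, $\mathrm{FBS}_r$ returns $S_0$ or $S_0\cup\{Y\}$;*

*(ii) among all sets that omit at least one $B_j$, every minimizer of BIC is $S_0$ or $S_0\cup\{Y\}$.*

*The same conclusions hold for all sufficiently close parameter vectors on the same graph.*

**Corollary 4** *Suppose $d\ge3$ and $\beta_{\max}/\beta_{\min}>R_d$. Then $\mathrm{FBS}_r$ is consistent on all HGEMs that satisfy Assumptions 1–2 with this range and have in-degree at most $d$ if and only if $r\ge d-1$.*

**Remark 5** By (ii), the better of $S_0$ and $S_0\cup\{Y\}$ is a local optimum for any search whose moves add at most $d-2$ labels, even if a move may also delete arbitrarily many. Changing the penalty does not help, since the proof of Theorem 3 applies to any positive per-parent penalty that is $o(T)$. On the other hand, Lemma 1 shows that Step 3 started from $S=\mathcal E$ is always consistent.

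## 4. The Construction

### 4.1 The Model

Let $n=d-1\ge2$. We call $A$ and the $D_j$ *sources*, and the $B_j$ *mediators*. The edges are $A\to B_j$, $D_j\to B_j$, $B_j\to Y$ and $A\to Y$, together with a self-loop at each source. Fix
$$b=\frac1{4n},\qquad h=100n^4,\qquad \delta=\frac{b}{3\sqrt n}.$$
The intensities are
$$\begin{aligned}
\lambda_A&=\varepsilon V+(1-\varepsilon)\varepsilon^{-2}X_A(\varepsilon^{-2}),\\
\lambda_{D_j}&=\varepsilon+(1-\varepsilon)\varepsilon^{-2}X_{D_j}(\varepsilon^{-2}),\\
\lambda_{B_j}&=\delta^2\sigma-\delta\varepsilon(V/b+1)+\delta\varepsilon\big(X_A(b)+X_{D_j}(1)\big),\\
\lambda_Y&=1+\kappa\Big(a\varepsilon X_A(h')+\delta^{-1}h\sum_jX_{B_j}(h)\Big).
\end{aligned}\tag{2}$$
We choose the constants in the following order: $\sigma$ small; $V$ large, together with $a$ and $h'$; $\varepsilon$ small; any $\beta_{\max}>\varepsilon^{-2}$; and $\kappa$ small. We take $\beta_{\min}=b/2$.

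The source $A$ has a fast direct effect on $Y$ and a slow effect through the mediators. When the mediators are omitted, its one exponential is fitted to the slow effect. To release it, mediators must carry that whole effect. Fewer than $n$ can do so only by overstating some $D_j$. The direct effect of $A$ is tuned so that small mediator coefficients also hurt the fit.

### 4.2 Conditions for Failure

For a set $U$, let $U^\flat$ be obtained by deleting each $B_j\in U$ and inserting $D_j$. Consider the following conditions, for all $U$ that omit at least one mediator.

- **(C1)** If $A\notin U$, then $L(U)<L(\{A\})$.
- **(C2)** If $A\in U$ and $U^\flat\not\subseteq U$, then $L(U)<L(U^\flat)$.
- **(C3)** If $A\in U$ and $U^\flat\subseteq U$, then $\partial L/\partial\alpha_{B_j}<0$ for each $B_j\in U$, at every maximizer of $L$ over $\Theta_U$.
- **(C4)** If $A\in U$, $U$ contains no mediator and $D_j\notin U$, then $L(U)<L(U\cup\{D_j\})$.

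**Proposition 6** *Under Assumptions 1–2, conditions (C1)–(C4) imply conclusions (i) and (ii) of Theorem 3.*

### 4.3 A Least-Squares Problem

We verify these conditions first in a deterministic problem. Consider vectors $\varphi$ with one $L^2(\mathbb R)$ coordinate for each label other than $Y$, and with norm
$$\|\varphi\|^2=V\|\varphi_A\|_2^2+\sum_j\|\varphi_{D_j}\|_2^2+\sigma\sum_j\|\varphi_{B_j}\|_2^2 .$$
Put $u_{p,\beta}=\beta\,\nu_p*\nu_\beta$, and define vectors $\psi_k(\beta)$ as follows, with all unlisted coordinates zero.

- For a source $k$, the vector $\psi_k(\beta)$ has $\nu_\beta$ in coordinate $k$.
- The vector $\psi_{B_j}(\beta)$ has $u_{b,\beta}$ in coordinate $A$, $u_{1,\beta}$ in coordinate $D_j$, and $\beta\nu_\beta$ in coordinate $B_j$.

A *fit for $U$*, where $Y\notin U$, is a sum $\sum_{k\in U}c_k\psi_k(\beta_k)$ with $c_k\ge0$ and $\beta_k\ge b/2$. The vector to be fitted is
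$$f=a\,\psi_A(h')+\sum_j\psi_{B_j}(h).$$
Let $\mathrm{Err}(U)$ be the infimum of $\|f-\varphi\|^2$ over fits for $U$.

For $0\le\varepsilon<1$, let $Q_\varepsilon$ fix the mediator coordinates and act on each source coordinate as the Fourier multiplier $\sqrt{s_\varepsilon}$, where
$$s_\varepsilon(\omega)=\varepsilon^2+\frac{1-\varepsilon^2}{1+\varepsilon^2\omega^2}.$$
Thus $Q_0$ is the identity. Let $\mathrm{Err}_\varepsilon(U)$ be the minimum of $\|Q_\varepsilon(f-\varphi)\|^2$ over fits for $U$ with rates at most $\beta_{\max}$.

For these problems, we read (C1)–(C4) with minus the error in place of $L$. The inequality in (C3) becomes
$$\langle Q_\varepsilon(f-\varphi),Q_\varepsilon\psi_{B_j}(\beta)\rangle<0$$
for every minimizer $\varphi$ and every admissible $\beta$, with $\varepsilon=0$ in the case of $\mathrm{Err}$.

**Lemma 7** *There are $\sigma,V,a>0$ and $h'>b$ for which $\mathrm{Err}$ satisfies (C1)–(C4).*

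**Lemma 8** *With these constants, there is $\varepsilon_0>0$ such that $\mathrm{Err}_\varepsilon$ satisfies (C1)–(C4) whenever $0<\varepsilon<\varepsilon_0$ and $\beta_{\max}>\varepsilon^{-2}$.*

**Lemma 9** *Fix a sufficiently small $\varepsilon$ and any $\beta_{\max}>\varepsilon^{-2}$. There is a box with decay range $[b/2,\beta_{\max}]$ such that, for all small $\kappa>0$, model (2) satisfies Assumptions 1–2 and (C1)–(C4).*

## 5. Conclusion and Future Work

With fitted decay rates in a sufficiently wide range, forward search in an exponential HGEM needs lookahead $d-1$ to be consistent at in-degree $d\ge3$. This is only one less than is needed to try the entire parent set at once. Fixing the true decay rates, or searching backward from the full label set, restores consistency.

Our example uses widely separated time scales and nearly critical sources, and we have not computed $R_d$. It does not show how often the search fails on real data. We leave open whether failure is possible for narrow decay ranges, and whether six is the smallest number of labels on which FBS can fail.

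## Appendix A. Proofs

Throughout, $C$ denotes a finite constant that may change between occurrences.

### A.1 Proof of Lemma 1

We have $L(\theta)\le L(\theta^\star)$, with equality only if $\lambda_\theta=\lambda^\star$ almost surely. By (1), equality forces $\alpha_k=\alpha_k^\star$ for all $k$. This proves the first assertion.

Events before time zero contribute at most $X_k(0;\beta_{\min})e^{-\beta_{\min}t}$ to $X_k(t;\beta)$. Restoring them changes $l_T$ and its $\alpha$-derivatives by $O_p(1)$, uniformly in $\theta$, so we may work with stationary intensities. Each $X_k(\beta)$ and its first two $\beta$-derivatives are bounded by $CX_k(\beta_{\min}/2)$, which has all moments. The ergodic theorem and compactness therefore give, uniformly on $\Theta$,
$$\frac{l_T}{T}\to L,\qquad \frac1T\frac{\partial l_T}{\partial\alpha_k}\to\frac{\partial L}{\partial\alpha_k}=\mathbb E\Big[\Big(\frac{\lambda^\star}{\lambda_\theta}-1\Big)X_k(\beta_k)\Big]$$
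in probability. Part (a) follows.

For (c), the derivatives in question are bounded above by a negative constant on a neighborhood of the compact set of maximizers. With probability tending to one, every maximizer of $l_T$ over $\Theta_{S'}$ lies in this neighborhood, and $\partial l_T/\partial\alpha_k<0$ there. Hence its coefficients $\alpha_k$ vanish for $k\in S'\setminus S$.

For (b), it suffices to show that $\sup_\Theta l_T-l_T(\theta^\star)=O_p(1)$. For $k\in P$, let $X_k^\circ(\beta)$ be the divided difference of $X_k(\cdot)$ between $\beta_k^\star$ and $\beta$. Its kernel $-\nu_\beta*\nu_{\beta_k^\star}$ is linearly independent of $\nu_{\beta_k^\star}$. Then
$$\lambda_\theta-\lambda^\star=(\gamma-\gamma^\star)+\sum_{k\in P}\big[(\alpha_k-\alpha_k^\star)X_k(\beta_k^\star)+\alpha_k(\beta_k-\beta_k^\star)X_k^\circ(\beta_k)\big]+\sum_{k\notin P}\alpha_kX_k(\beta_k).$$
Thus $(\lambda_\theta-\lambda^\star)/\lambda^\star=x\cdot Z(\beta)$, where $x$ is the bounded vector of coefficients. By (1), the coordinates of $Z(\beta)$ are linearly independent for every $\beta$.

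Since $y-\log(1+y)\ge y^2/(2+2|y|)$ for $y>-1$,
$$l_T(\theta)-l_T(\theta^\star)\le x\cdot m(\beta)-\int_0^T\frac{(x\cdot Z(\beta))^2}{2+C|Z(\beta)|}\,dN_e,$$
where $m(\beta)=\int_0^TZ(\beta)(dN_e-\lambda^\star dt)$. Each coordinate of $m$ depends on at most one rate. That coordinate and its derivative have second moments $O(T)$, so the one-dimensional Sobolev inequality gives $\sup_\beta|m(\beta)|=O_p(\sqrt T)$.

Apply the uniform ergodic theorem to the last integral, over $\beta$ and the unit vector $x/|x|$. There is $\mu>0$ such that, with probability tending to one, the integral is at least $\mu T|x|^2$ for all $\theta$. The right side is then at most $\sup|m|^2/(4\mu T)=O_p(1)$. ■

### A.2 Proof of Theorem 2

We first prove a claim: *if $P\not\subseteq S$, and either $P\cap S=\varnothing$ or the rates are known, then $L(S\cup\{k\})>L(S)$ for some $k\in P\setminus S$.*

Let $\theta$ maximize $L$ over $\Theta_S$. Put $\xi=\lambda^\star/\lambda_\theta-1$ and
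$$\lambda^0=\gamma^\star+\sum_{k\in P\cap S}\alpha_k^\star X_k(\beta_k^\star).$$
In either case of the claim, the segment from $\lambda_\theta$ to $\lambda^0$ consists of intensities available in $\Theta_S$. Hence $\mathbb E[\xi(\lambda^0-\lambda_\theta)]\le0$. On the other hand,
$$\mathbb E[\xi(\lambda^\star-\lambda_\theta)]=\mathbb E[(\lambda^\star-\lambda_\theta)^2/\lambda_\theta]>0.$$
Subtracting gives $\mathbb E[\xi X_k(\beta_k^\star)]>0$ for some $k\in P\setminus S$. Adding $k$ with a small coefficient increases $L$, which proves the claim.

Work on the event of Lemma 1, whose proof also applies when the rates are fixed. Let $S$ be the set at the end of the forward phase. Then $L(S\cup J)=L(S)$ whenever $|J|\le r$.

With known rates, the claim gives $P\subseteq S$. Now suppose $|P|\le r+1$ and $P\not\subseteq S$. The claim gives $P\cap S\ne\varnothing$, so $|P\setminus S|\le r$. Then $L(S\cup P)>L(S)$, a contradiction. Thus $P\subseteq S$ in both (i) and (ii). By Lemma 1(a) and (b), the backward phase deletes exactly $S\setminus P$.

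For (iii), the output $S'\subseteq S$ satisfies $L(S')=L(S)$, by Lemma 1(a). If $S'\cap P=\varnothing$, the claim gives a label $k$ with
$$L(S\cup\{k\})\ge L(S'\cup\{k\})>L(S),$$
again a contradiction. ■

### A.3 Proof of Proposition 6

Work on the event of Lemma 1. By (C2) and (C3),
$$\mathrm{BIC}(U^\flat)<\mathrm{BIC}(U)\quad\text{if $A\in U$ and $U$ contains some but not all mediators.}\tag{3}$$
Together with (C1) and (C4), this proves (ii).

For (i), suppose the current set $S$ contains no mediator. Consider a forward candidate $U=S\cup J$ that contains one. Since $|J|\le n-1$, this candidate also omits one.

If $A\notin U$, then $S\cup\{A\}$ is a better candidate by (C1). If $A\in U$, then $U^\flat\supseteq S$ and $|U^\flat\setminus S|\le|J|$. By (3), either $U^\flat$ is a better candidate, or $U^\flat=S$ and the move does not improve the score. In the latter case $A\in S$, so the current score is indeed $\mathrm{BIC}(S)$.

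Thus no mediator is ever added. By (C1) and (C4), the forward phase continues until it contains $S_0$, and the backward phase deletes no member of $S_0$. ■

### A.4 A Compactness Lemma

**Lemma 10** *Fix the weights in the norm. Let $\varepsilon_i\to0$, allowing $\varepsilon_i=0$, and let $\varphi^i$ be fits for $U$ with $\|Q_{\varepsilon_i}\varphi^i\|$ bounded. Along a subsequence, each term $c_k\psi_k(\beta_k)$ behaves in one of two ways:*

- *$(c_k,\beta_k)$ has a finite limit;*
- *$\beta_k\to\infty$ and the image of the term under $Q_{\varepsilon_i}$ tends weakly to zero. If $k$ is a mediator, then also $c_k\to0$.*

*In particular, $Q_{\varepsilon_i}\varphi^i$ converges weakly along the subsequence to a fit for $U$.*

**Proof** The function $s_\varepsilon$ is the Fourier transform of a positive measure, and all coordinates of the $\psi_k$ are nonnegative. The images of the terms therefore have nonnegative inner products, so each image is bounded in norm. Also, the $Q_\varepsilon$ are contractions that converge strongly to the identity. If $\beta_k$ has a finite limit, it follows that $c_k$ is bounded.

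Suppose $\beta_k\to\infty$. For a source, the Fourier transform $c_k\sqrt{s_{\varepsilon_i}}/(\beta_k+i\omega)$ equals $(1+o(1))c_k/\beta_k$ uniformly on bounded intervals. Any weak limit thus has a constant Fourier transform, and so is zero.

For a mediator, its own coordinate shows that $c_k^2\beta_k$ is bounded. Hence $c_k\to0$, and its source coordinates tend to zero because $\|u_{p,\beta}\|_2\le\|\nu_p\|_2$. Its own coordinate is bounded and concentrates at zero, so it tends weakly to zero. ■

By weak lower semicontinuity of the norm, every infimum $\mathrm{Err}(U)$ is attained.

### A.5 Proof of Lemma 7

Write $\hat g(s)=\langle g,\nu_s\rangle$ for the Laplace transform. We use
$$\hat u_{p,\beta}(s)=\frac{\beta}{(s+p)(s+\beta)},\qquad \langle g,u_{p,\beta}\rangle=\beta\,\frac{\hat g(\beta)-\hat g(p)}{p-\beta}.$$
The map $\beta\mapsto u_{p,\beta}$ extends continuously in $L^2$ to $\beta=\infty$, with value $\nu_p$. The double zeros below are the interpolation conditions for best exponential approximation (Meier and Luenberger, 1967).

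**Step 1: the coordinates $D_j$.** Let $z$ be the positive root of $3z^2+(1+h)z-h=0$. Since $h\ge1600$, we have $0.99<z<1$. Put
$$a_D=\frac{2zh}{(z+1)(z+h)},\qquad \rho=u_{1,h}-a_D\nu_z .$$
The quadratic $h(s+z)-a_D(s+1)(s+h)$ has a double zero at $z$, so
$$\hat\rho(s)=-\frac{a_D(s-z)^2}{(s+z)(s+1)(s+h)}\le0 .\tag{4}$$
Expanding the square shows that $a_D\nu_z$ is a best approximation to $u_{1,h}$ among nonnegative multiples of exponentials. Hence
$$\eta:=\|\rho\|_2^2\le\|u_{1,h}-\nu_1\|_2^2=\frac1{2(h+1)}.$$

Let $G(\beta)=\langle\rho,u_{1,\beta}\rangle$. For $0<\beta\le1/2$, equation (4) gives
$$|\hat\rho(\beta)|\ge\frac{a_D}{10(h+1)}>|\hat\rho(1)|.$$
Thus $G<0$ on $(0,1/2]$. Also $G(\infty)=\hat\rho(1)<0$.

**Step 2: the coordinate $A$.** For $K>0$, define $\tau\in L^2(0,\infty)$ by
$$\hat\tau(s)=\frac{K(s-b)^3}{(s+b)^2(s+h)^2}.$$
Then $\tau$ is orthogonal to $\nu_b$ and $t\nu_b$, and
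$$\langle\tau,u_{b,\beta}\rangle=-\frac{K\beta(\beta-b)^2}{(\beta+b)^2(\beta+h)^2}\le0 .$$
The set where $G\ge0$ is a compact subset of $(1/2,\infty)$, and it does not contain $b$. We can therefore fix $K$ so that $\langle\tau,u_{b,\beta}\rangle+G(\beta)<0$ on $[b/2,\infty]$. Next fix $\sigma>0$ and $\mu>0$ so small that
$$\begin{gathered}
G+\sigma h<0\ \text{ on }[b/2,1/2],\qquad \eta_0:=n\Big(\eta+\frac{\sigma h}2\Big)<\frac1{100n^3},\\
\langle\tau,u_{b,\beta}\rangle+G(\beta)+\sigma h\le-2\mu\ \text{ on }[b/2,\infty].
\end{gathered}\tag{5}$$
The bound on $\eta_0$ is possible because $n\eta<1/(200n^3)$.

By partial fractions, $\tau$ differs from some $\pi=\pi_1\nu_h+\pi_2\,t\nu_h$ by an element of $\operatorname{span}\{\nu_b,t\nu_b\}$. Set
$$W=\frac{nh}{h-b},\qquad a=W+\frac{\pi_1}V,\qquad h'=h-\frac{\pi_2}{WV}.$$
For large $V$ we have $a>0$ and $h'>b$. Since $nu_{b,h}=W(\nu_b-\nu_h)$,
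$$f_A=W\nu_b+\pi/V+O(V^{-2})\quad\text{in }L^2 .$$

The implicit function theorem gives $(a_A,q)=(W,b)+O(1/V)$ such that
$$\tau_V:=V(f_A-a_A\nu_q)$$
is orthogonal to $\nu_q$ and $t\nu_q$. The family $\tau_V$ is relatively compact as $V\to\infty$. Every limit point differs from $\pi$ by an element of $\operatorname{span}\{\nu_b,t\nu_b\}$ and is orthogonal to that span. Hence $\tau_V\to\tau$ in $L^2$.

Define
$$\varphi^\circ=a_A\psi_A(q)+a_D\sum_j\psi_{D_j}(z).$$
The residual $f-\varphi^\circ$ has coordinates $\tau_V/V$, $\rho$ and $h\nu_h$. It is orthogonal to $\varphi^\circ$, and its squared norm tends to $\eta_0$. Its inner products with $\psi_A(\beta)$ and $\psi_{D_j}(\beta)$ are $\hat\tau_V(\beta)$ and $\hat\rho(\beta)$. For large $V$ and all $\beta\ge b/2$, (5) gives
$$\langle f-\varphi^\circ,\psi_{B_j}(\beta)\rangle\le\langle\tau_V,u_{b,\beta}\rangle+G(\beta)+\sigma h\le-\mu .\tag{6}$$

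**Step 3: every competitor is nearby.** Fix $I\subsetneq\{1,\dots,n\}$. For each $V$, consider any fit
$$\varphi=\alpha\psi_A(\zeta)+\sum_{j=1}^nc_j\psi_{D_j}(z_j)+\sum_{j\in I}w_j\psi_{B_j}(\beta_j)\tag{7}$$
with $\|f-\varphi\|\le\|f-\varphi^\circ\|$. We show that $(\alpha,\zeta)\to(W,b)$ and all $w_j\to0$ as $V\to\infty$.

Apply Lemma 10 with $\varepsilon_i=0$ and the weight $V$ replaced by $1$. In this step, use the same letters for the subsequential limits, and give coefficient zero to terms whose rates diverge. Since $V\|f_A-\varphi_A\|_2^2$ is bounded, the limit has $A$-coordinate $W\nu_b$. By lower semicontinuity, its error $\eta'$ in the remaining coordinates is at most $\eta_0$.

Taking Laplace transforms in coordinate $A$ and multiplying by $s+b$ gives
$$W=\alpha-\frac{\alpha(\zeta-b)}{s+\zeta}+\sum_{j\in I}\frac{w_j\beta_j}{s+\beta_j}\qquad(s>0).\tag{8}$$
Letting $s\to\infty$ yields $\alpha=W$. In particular, the rate of the $A$-term does not diverge. Uniqueness of partial fractions then gives
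$$\beta_j=\zeta\ \text{ whenever }w_j>0,\qquad \sum_jw_j=W(1-b/\zeta).$$
Thus $\zeta\ge b$, and it remains to exclude $\zeta>b$.

*Case $b<\zeta\le1/2$.* Expanding the squares and using (4) and (5),
$$\eta'\ge\eta_0-2\sum_jc_j\hat\rho(z_j)-2\sum_jw_j\big(G(\zeta)+\sigma h\big)>\eta_0 .$$

*Case $\zeta>1/2$.* Now $\sum_jw_j>n(1-2b)=n-\frac12$. As $|I|\le n-1$, some $w_j$ exceeds $1+\frac1{2n}$. At $s=\frac1{8n}$, the Laplace transform of $\varphi_{D_j}-f_{D_j}$ is at least
$$\frac1{s+1}\Big(\frac{w_j\zeta}{s+\zeta}-1\Big)\ge\frac1{s+1}\Big(\frac{1+1/(2n)}{1+1/(4n)}-1\Big)=\frac1{(s+1)(4n+1)}.$$
Since $\|\nu_s\|_2^2=1/(2s)$, the Cauchy–Schwarz inequality gives
$$\eta'\ge\frac{2s}{(s+1)^2(4n+1)^2}\ge\frac1{100n^3}>\eta_0 .$$
Both cases contradict $\eta'\le\eta_0$.

**Step 4: there is no other competitor.** Return to the fits (7) at finite $V$. Put $\Delta=\varphi_A-\varphi_A^\circ$ and $w=\sum_jw_j$. The map $(\alpha,\zeta)\mapsto\alpha\nu_\zeta$ has injective derivative at $(W,b)$. By Step 3, for large $V$,
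$$|\zeta-q|\le C\|\alpha\nu_\zeta-a_A\nu_q\|_2\le C(\|\Delta\|_2+w),$$
with $C$ independent of $V$. The function $\hat\tau_V$ has a double zero at $q$, and its second derivative is bounded on $[b/2,\infty)$ uniformly in $V$. Hence
$$\alpha\hat\tau_V(\zeta)\le C(\|\Delta\|_2^2+w^2).$$
Using (4) and (6),
$$\begin{aligned}
0\ge\|f-\varphi\|^2-\|f-\varphi^\circ\|^2&=\|\varphi-\varphi^\circ\|^2-2\langle f-\varphi^\circ,\varphi\rangle\\
&\ge(1-C/V)\|\varphi-\varphi^\circ\|^2+(2\mu-Cw)w .
\end{aligned}$$
Since $w\to0$, this forces $\varphi=\varphi^\circ$ for large $V$.

**Step 5: the conditions.** For $I\subseteq J\subseteq\{1,\dots,n\}$ with $|I|<n$, put
$$U_{I,J}=\{A\}\cup\{D_j:j\in J\}\cup\{B_j:j\in I\}.$$
Every fit for this set vanishes in coordinate $D_j$ when $j\notin J$. Adding $a_D\psi_{D_j}(z)$ for all such $j$ lowers its error by the constant $(n-|J|)a_D^2/(2z)$ and produces a fit of the form (7). By Step 4, the unique minimizer for $U_{I,J}$ is
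$$\varphi_J^\circ=a_A\psi_A(q)+a_D\sum_{j\in J}\psi_{D_j}(z).$$
This proves (C4). It also proves (C3), because (6) is unchanged for $j\in J$ when $\varphi^\circ$ is replaced by $\varphi^\circ_J$.

For (C2), let $I$ index the mediators in $U$, and write $U^\flat=U_{\varnothing,J}$. Then $U\subseteq U_{I,J}$. A fit whose mediator coordinates vanish uses no mediator, and $U$ lacks some $D_j$ with $j\in J$. So $\varphi_J^\circ$ is not a fit for $U$. Since $\mathrm{Err}(U)$ is attained, it exceeds $\mathrm{Err}(U^\flat)$.

For (C1), note that $\mathrm{Err}(\{A\})$ stays bounded as $V\to\infty$. If $A\notin U$ and $\mathrm{Err}(U)$ were bounded along a subsequence, the argument of Step 3 would give (8) with $\alpha=0$. This is impossible. There are finitely many sets $U$, so one large $V$ serves for all of them. ■

### A.6 Proof of Lemma 8

Take any sequence $\varepsilon_i\to0$ and any upper limits $\beta_{\max,i}>\varepsilon_i^{-2}$. Lemma 10 gives $\liminf\mathrm{Err}_{\varepsilon_i}(U)\ge\mathrm{Err}(U)$. A minimizer for $\mathrm{Err}(U)$ is admissible for large $i$, so in fact $\mathrm{Err}_{\varepsilon_i}(U)\to\mathrm{Err}(U)$. The strict inequalities (C1), (C2) and (C4) therefore persist.

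For (C3), let $\varphi^i$ be minimizers for $U_{I,J}$. By Lemma 10 and uniqueness, $Q_{\varepsilon_i}(f-\varphi^i)$ converges weakly to $f-\varphi_J^\circ$. The norms converge as well, so the convergence is strong.

The source coordinates of $\psi_{B_j}(\beta)$, for $\beta\in[b/2,\infty]$, form a compact set. On this set, $Q_{\varepsilon_i}$ tends uniformly to the identity. Because $\varphi^i_{B_j}\ge0$, coordinate $B_j$ contributes at most
$$\sigma\langle h\nu_h,\beta\nu_\beta\rangle\le\sigma h$$
to the inner product in (C3). The second inequality in (6) now gives, for $j\in I$,
$$\limsup_i\ \sup_{\beta\ge b/2}\ \langle Q_{\varepsilon_i}(f-\varphi^i),Q_{\varepsilon_i}\psi_{B_j}(\beta)\rangle\le-\mu .$$
As the sequences were arbitrary, the lemma follows. ■

### A.7 Proof of Lemma 9

**The assumptions.** Take $\varepsilon<\varepsilon_0$ so small that the base rates in (2) are positive and $\varepsilon^{-2}>\max(h,h')$. Fix a box with decay range $[b/2,\beta_{\max}]$ whose ranges for $\gamma$ and $\alpha$ contain, in their interiors, the base rate $1$ and the positive parameters of the labels other than $Y$.

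The diagonal part of $\Phi$ has norm $1-\varepsilon$. The mediator rows have Frobenius norm $\delta\varepsilon\sqrt{n(1+b^{-2})}<\varepsilon/2$. The row of $Y$ is $O(\kappa)$. Both assumptions therefore hold for small $\kappa$.

**Covariances.** The mean rates of $A$, $D_j$ and $B_j$ are $V$, $1$ and $\delta^2\sigma$. The sources are independent. By (1), the spectral densities of $\varepsilon N_A$ and $\varepsilon N_{D_j}$ are $Vs_\varepsilon$ and $s_\varepsilon$. Given the sources, the mediators are independent Poisson processes. Their compensated counts are therefore white noises of intensity $\delta^2\sigma$, uncorrelated with each other and with the sources.

Put $\bar X_k(\beta)=\varepsilon X_k(\beta)$ for a source, and $\bar X_{B_j}(\beta)=\delta^{-1}\beta X_{B_j}(\beta)$. Splitting $dN_{B_j}$ into its intensity and its compensated part gives
$$\operatorname{Cov}\big(\bar X_k(\beta),\bar X_l(\beta')\big)=\langle Q_\varepsilon\psi_k(\beta),Q_\varepsilon\psi_l(\beta')\rangle\qquad(k,l\ne Y).\tag{9}$$
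The law of these variables does not depend on $\kappa$.

Put $\bar X_Y=X_Y$. Given all other labels, $Y$ is Poisson with intensity $1+\kappa Z^\star$, where
$$Z^\star=a\bar X_A(h')+\sum_j\bar X_{B_j}(h).$$
Hence $X_Y(\beta)$ has mean $1/\beta+O(\kappa)$, variance $1/(2\beta)+O(\kappa)$ and bounded moments. Its covariance with each other regressor is $O(\kappa)$.

**The limit $\kappa\to0$.** Write a candidate intensity for $U$ as $\lambda_\theta=1+\kappa Z$, where
$$Z=g+\sum_{k\in U}c_k\bar X_k(\beta_k),\qquad c_k\ge0 .$$
For bounded $(g,c)$ and small $\kappa$, both intensities are at least $1/2$. We have
$$L(\theta^\star)-L(\theta)=\mathbb E\int_{\lambda_\theta}^{\lambda^\star}\frac{\lambda^\star-x}{x}\,dx=\frac{\kappa^2}2\,\mathbb E(Z^\star-Z)^2+O(\kappa^3).$$
By (9), it follows that
$$\frac{2}{\kappa^2}\big(L(\theta^\star)-L(\theta)\big)\to m^2+\|Q_\varepsilon(f-\varphi)\|^2+\frac{c_Y^2}{2\beta_Y}.\tag{10}$$
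Here $\varphi=\sum_{k\in U\setminus\{Y\}}c_k\psi_k(\beta_k)$, the number $m$ is the limit of $\mathbb E(Z^\star-Z)$, and $c_Y=0$ if $Y\notin U$. Similarly,
$$\frac1\kappa\frac{\partial L}{\partial\alpha_{B_j}}\to m\,\mathbb EX_{B_j}(\beta_j)+\frac\delta{\beta_j}\langle Q_\varepsilon(f-\varphi),Q_\varepsilon\psi_{B_j}(\beta_j)\rangle .\tag{11}$$
Both limits are uniform over bounded $(g,c)$ and all admissible rates.

The terms of $Q_\varepsilon\varphi$ have nonnegative inner products. So the right side of (10) tends to infinity with $|(g,c)|$, uniformly in the rates. Choose a sphere on which it exceeds its value at the origin by a fixed margin. For small $\kappa$, the left side also exceeds its value at the origin on this sphere. The left side is convex in $(g,c)$ at fixed rates, so all its minimizers lie inside the sphere.

The minimum of the left side of (10) therefore converges to $\mathrm{Err}_\varepsilon(U\setminus\{Y\})$. Its minimizers accumulate only at points where $m=0$, $c_Y=0$ and $\varphi$ is a least-squares minimizer. Lemma 8 now gives (C1), (C2) and (C4). Together with (11), it also gives (C3). ■

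### A.8 Proof of Theorem 3 and Corollary 4

Fix $\varepsilon$ as in Lemma 9, and put $R_d=2/(b\varepsilon^2)$. Changing the time unit preserves $\Phi$ and (C1)–(C4), so we may assume $\beta_{\min}=b/2$. Then $\beta_{\max}>\varepsilon^{-2}$, and Lemma 9 and Proposition 6 give conclusions (i) and (ii).

For the last assertion of the theorem, perturb the true parameters on the same graph. Construct both stationary processes by thinning the same Poisson measures (Brémaud and Massoulié, 1996). The vector $y$ with entries $y_k=\mathbb E|\lambda_k-\lambda_k'|$ satisfies $y\le\Phi y+o(1)$ coordinatewise as the perturbation vanishes. Hence $y\to0$, and
$$\mathbb E\sup_\beta|X_k(\beta)-X_k'(\beta)|\le y_k/\beta_{\min}\to0 .$$
All moments are locally bounded, by comparison with a model having slightly larger base rates and kernels. Thus $L$ and its $\alpha$-derivatives change by $o(1)$, uniformly on $\Theta$. Conditions (C1), (C2) and (C4) are strict inequalities, so they persist. Condition (C3) persists because maximizers of the perturbed function accumulate only at maximizers of the original one.

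Corollary 4 follows from Theorem 2(i) and Theorem 3(i). ■

## References

P. Brémaud and L. Massoulié. Stability of nonlinear Hawkes processes. *The Annals of Probability*, 24(3):1563–1588, 1996.

D. M. Chickering. Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3:507–554, 2002.

D. M. Chickering and C. Meek. Finding optimal Bayesian networks. In *Uncertainty in Artificial Intelligence*, 2002.

R. B. Davies. Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika*, 64(2):247–254, 1977.

V. Didelez. Graphical models for marked point processes based on local independence. *Journal of the Royal Statistical Society: Series B*, 70(1):245–264, 2008.

M. Eichler, R. Dahlhaus, and J. Dueck. Graphical modeling for multivariate Hawkes processes with nonparametric link functions. *Journal of Time Series Analysis*, 38(2):225–242, 2017.

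E. R. Elenberg, R. Khanna, A. G. Dimakis, and S. Negahban. Restricted strong convexity implies weak submodularity. *The Annals of Statistics*, 46(6B):3539–3568, 2018.

M. Goda. Sparse estimation for generalized exponential marked Hawkes process. *Statistical Inference for Stochastic Processes*, 26, 2023.

A. Gunawardana and C. Meek. Universal models of multivariate temporal point processes. In *Artificial Intelligence and Statistics*, pages 556–563, 2016.

A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. *Biometrika*, 58(1):83–90, 1971.

A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *Journal of Applied Probability*, 11(3):493–503, 1974.

K. Hlaváčková-Schindler, A. Melnykova, and I. Tubikanec. Granger causal inference in multivariate Hawkes processes by minimum message length. *Journal of Machine Learning Research*, 25, 2024.

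A. Jalaldoust, K. Hlaváčková-Schindler, and C. Plant. Causal discovery in Hawkes processes by minimum description length. In *AAAI Conference on Artificial Intelligence*, 2022.

J. Linkerhägner, M. Bortolasi, L. Baldassari, M. V. de Hoop, and I. Dokmanić. On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400, 2026.

C. Meek. Toward learning graphical and causal process models. In *UAI Workshop on Causal Inference: Learning and Prediction*, pages 43–48, 2014.

L. Meier and D. G. Luenberger. Approximation of linear constant systems. *IEEE Transactions on Automatic Control*, 12(5):585–588, 1967.

E. Mossel and A. Sridhar. Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717, 2026.

X. Yu, K. Shanmugam, D. Bhattacharjya, T. Gao, D. Subramanian, and L. Xue. Hawkesian graphical event models. In *International Conference on Probabilistic Graphical Models*, 2020.

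T. Zhang. Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Transactions on Information Theory*, 57(7):4689–4708, 2011.
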